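# A Sharp Threshold between Convergence and Turing Universality for Linear First-Order Learning Rules

Claude

*Autonomous unpublished manuscript*

We study learning rules that combine a fixed number of past iterates linearly with one gradient per step, at a constant rate $\eta$. We assume rational coefficients and the usual consistency and stability conditions. Gradient descent, the heavy ball method, Nesterov's method with constant momentum, and delayed gradient descent are examples. Each such rule has a largest $\tau^*$ such that it converges on every strongly convex $L$-smooth loss with $\eta L<\tau^*$. We show that universal computation begins immediately above this value. For every $\tau>\tau^*$ there is a finite rational training set for one sigmoidal neuron (with squared error, weight decay, and one frozen weight) whose loss is strongly convex, has $\eta L<\tau$, and makes the rule Turing universal. From a computable initial state, which includes the momentum, training converges if and only if a given Turing machine halts. The slowdown is exponential, and the dimension and condition number depend on the rule and on $\tau$.

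## 1. INTRODUCTION

We consider the computational power of the process that trains a sigmoidal neuron. Let $\sigma(x)=2/(1+e^{-x})-1$. A *training set* is a finite list of examples $(a_i,\theta_i,l_i)$, with $a_i\in\mathbb Q^D$, $\theta_i\in\mathbb Q$, and label $l_i=\pm1$. The number $\theta_i$ is an input whose weight is frozen. With rational weight decay $h_0>0$, the loss is

$$E(w)=\frac1m\sum_{i=1}^m\big(\sigma(\langle a_i,w\rangle+\theta_i)-l_i\big)^2+h_0|w|^2. \tag{1}$$

A *rule* is a pair $(P,R)$ of rational polynomials. Here $P$ is monic of degree $k$, has a simple root at $1$, and has all its other roots in the open unit disc. Also $\deg R<k$ and $R(1)=1$. Writing $Sy_t=y_{t+1}$, a *run* at rate $\eta$ is a solution of

$$P(S)y_t=-\eta\nabla E(w_t),\qquad w_t=R(S)y_t. \tag{2}$$

Its *state* is $(y_t,\dots,y_{t+k-1})$, and $w_t$ is its *query point*. The run *converges* if $y_t$ tends to the minimizer.

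Gradient descent is $P=z-1$, $R=1$. With $P=(z-1)(z-\beta)$, the heavy ball method is $R=z$ and Nesterov's method is $R=(1+\beta)z-\beta$. Delayed gradient descent is $P=z^{k-1}(z-1)$, $R=1$.

Kilian and Siegelmann [6] found universal computation in recurrent sigmoidal networks and suggested that it is a common phenomenon. Training on a strongly convex loss is a severe test of this suggestion, since it is designed to forget its initial state. Call a function *$L$-smooth* if its gradient is $L$-Lipschitz. Define the *critical value* $\tau^*$ of a rule as the infimum of the products $\eta L$ for which some run, on some strongly convex $L$-smooth function in some dimension, fails to converge. We ask how far above $\tau^*$ one must go before the rule can compute.

### 1.1. *Previous Work*

Siegelmann and Sontag [12] proved universality for saturated linear networks. The sigmoid, which admits no exact logic, is treated in [6]. In both cases the designer chooses an arbitrary weight matrix. Chatziafratis, Roughgarden, and Wang [2] showed that online gradient descent on a designed sequence of examples can encode polynomial-space computations.

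Failures of convergence on a fixed convex loss have mostly been studied through cycles. Lessard, Recht, and Packard [8] and Goujaud, Taylor, and Dieuleveut [3] found cycles of the heavy ball method. Meng, Orvieto, Cao, and De Sa [11] found cycles of gradient descent in logistic regression. Kharitenko and Scherer [5] used duality to relate failure of the multiplier test for stability [15] to destabilizing nonlinearities in higher dimensions. None of these works locates the onset of undecidability.

### 1.2. *The Results of This Paper*

For every rule and every $\tau>\tau^*$, we construct a loss (1) that is strongly convex on the whole weight space and satisfies $\eta L<\tau$. We also give a recursive encoding of pairs $(M,\alpha)$ as rational initial states. The run converges exactly when the Turing machine $M$ halts on $\alpha$ (Theorem 2).

Thus the convergence problem under the promise $\eta L\le\tau$ is trivial for $\tau<\tau^*$, by the definition of $\tau^*$, and undecidable for $\tau>\tau^*$. No rule has an interval of values of $\tau$ in which it can fail, but only in ways that an algorithm could recognize. For gradient descent $\tau^*=2$. With momentum, universality can occur at rates that are safe for every $L$-smooth strongly convex quadratic.

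### 1.3. *Techniques Used*

All we know above $\tau^*$ is that one run fails to converge. A duality argument turns this run into stable clocks of every large period. A clock can switch the loss seen by variables of much smaller scale without violating the curvature bounds. This gives registers that can be erased, copied, and amplified.

Sigmoids reproduce these operations only approximately. As in [6], we protect the data by keeping it very close to zero. We store it in the *direction* of a small vector, which a symmetry of the training set shields from crosstalk.

When the machine halts, the small variables must stop the large clock that drives them. For this we build a *flywheel*: a system that converges when left alone, but is kept at a very large amplitude by a weak periodic push. The clock runs only while the flywheel turns, and halting removes the push.

Section 2 introduces relay machines and proves them universal. Section 3 extracts clocks, registers, and flywheels from an arbitrary rule. Section 4 assembles them into a training set, and Section 5 draws consequences.

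## 2. RELAY MACHINES

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. A *relay machine* has three *banks* $X_i\in\mathbb R^8$ and three *timers* $p_i\in\mathbb R^8$, indexed modulo 3, and a *latch* $\lambda\in\mathbb R$. One *round* applies the map $T$ given by

$$X_i^+=\tfrac12\big(1-\chi(|p_{i+1}|)\big)X_i,\qquad p_i^+=\big(1-\chi(|p_{i+1}|)\big)s(p_i),$$

$$\lambda^+=\chi\Big(3\lambda+3\sum_i\nu(p_i)\chi(|p_{i-1}|)\Big). \tag{3}$$

Here $s$ is a smooth radial map with $s(p)=2p$ for $|p|\le3/2$ and $3\le|s(p)|\le4$ otherwise. The smooth function $\nu:\mathbb R^8\to[0,1]$ is invariant under signed permutations of the coordinates. It vanishes if $|p|\notin(1/8,1)$ or $|p|_\infty\ge0.9|p|$. It equals $1$ if $|p|\in[1/4,3/4]$ and $|p|_\infty\le0.8|p|$.

So a timer doubles until it saturates, and then erases the preceding timer and bank. This is a discrete version of the cyclic competition of May and Leonard [9].

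The *program* is a homogeneous polynomial map $Q:\mathbb R^8\to\mathbb R^8$ of degree $d$, through which bank $i-1$ leaks into bank $i$ and timer $i$. We specify the leak together with the noise. Put $\widehat Q=Q/|Q|$ and $\varepsilon=2^{-5d^2}$.

In a noisy machine, each scalar variable is a column in $\mathbb R^\kappa$ whose first entry is its *value*. Bank $i$ and timer $i$ become $\kappa\times8$ matrices $U_i$ and $V_i$, with first rows $X_i$ and $p_i$. Let $e$ be the first unit column. We write $|\cdot|$ for Euclidean norms. A matrix $Z$ *points to* the unit vector $\xi$ *with error* $\vartheta$ if

$$Z=z\xi^{\mathsf T}+Z',\qquad z\ne0,\qquad |z-z_1e|\le z_1/10,\qquad |Z'|\le\vartheta|z|. \tag{4}$$

DEFINITION 2.1. A *noisy run*, with constants $\kappa$, $\mu>0$, and $C$, satisfies the following in each round. Let $r=\max_i|U_i|$.

- **(N1)** The new state is within $\varepsilon$ of the state whose values are given by $T$ and whose other entries are zero.
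- **(N2)** Let $Z=U_i$, or let $Z=V_i$ with $|p_i|\le3/2$. Let $a$ be its *multiplier* in (3), namely $\frac12$ or $2$ times $1-\chi(|p_{i+1}|)$. Then $Z^+=MZ+F+B$, where $M$ is a $\kappa\times\kappa$ matrix and
$$\|M-aee^{\mathsf T}\|\le\varepsilon,\qquad |F|\le Cr^d,\qquad |B|\le\varepsilon|Z|^2+Cr|Z|.$$
- **(N3)** Suppose also that $r^{d-1}\le|U_{i-1}|$ and that $U_{i-1}$ has the form (4) with $\vartheta\le1$. Then for some $e'$ with $|e'-e|\le\varepsilon$,
$$\big|F-\mu z_1^d\,e'Q(\xi)^{\mathsf T}\big|\le C(\vartheta+r)|U_{i-1}|^d.$$

Fix a universal two-stack machine that reads its whole input. Let $t^*\le\infty$ be its running time on $(M,\alpha)$.

THEOREM 1. *There is a program $Q$ with integer coefficients for which the following holds. For all $\kappa,\mu,C$ there is a recursive encoding of pairs $(M,\alpha)$ as rational balls of states. If $M$ does not halt on $\alpha$, every noisy run from the ball has $|\lambda|\le\varepsilon$ forever. If $M$ halts, then $\lambda$ leaves $[-\varepsilon,\varepsilon]$ within $2^{O(t^*)}$ rounds. At most three rounds later it is at least $1-\varepsilon$, and it remains so.*

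We first construct the program and then show that noisy runs iterate it accurately.

### 2.1. *The Program*

We use the stack code of [12] and the correspondence between $(+,-,\max)$ and $(\times,\div,+)$ known as ultradiscretization [14].

LEMMA 2.2. *There is a program $Q$ with integer coefficients and degree $d\ge20$ with the following property. From $(M,\alpha)$ one can compute a positive rational vector $x$ and an integer $\ell_0$, at most exponential in the input length. Suppose that $\xi_0=x/|x|$, that $\xi_1,\dots,\xi_j$ are unit vectors with $j\le t^*$, and that*

$$|\xi_{i+1}-\widehat Q(\xi_i)|\le2^{-d^i\ell_0}\qquad(i<j).$$

*Then $|Q(\xi_j)|\ge2^{-d^j\ell_0}$. Moreover, $\widehat Q(\xi_j)$ is within $0.01$ of $(1,0,\dots,0)$ if $j<t^*$, and within $0.01$ of $(0,1,1,0,\dots,0)/\sqrt2$ if $j=t^*$.*

*Proof.* Encode a stack $b_1b_2\cdots$ over $\{1,3\}$ as $\sum b_i4^{-i}$. Its value lies in $\{0\}$, $[1/4,1/2]$, or $[3/4,1]$, according to its top. A configuration is a point of $\mathbb R^3$, consisting of an integer state and two stack values. Enlarging the three sets and the state numbers by $1/10$ gives finitely many disjoint boxes.

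On each box, one machine step is an affine map $g$. The new state is constant, and a stack value $u$ becomes $u$, $(u+b)/4$, or $4u-b$. Let $H$ be $1$ on the halting boxes, where we take $g$ to be the identity, and $0$ on the others. Extend each coordinate of $g$, and likewise $H$, by the formula $\max_B(g_B-c\operatorname{dist}_\infty(\cdot,B))$, with $c$ a large integer. The extensions are built from rational affine functions by sums, differences, and maxima.

Let the integer $J\ge2$ exceed every coordinate of $g$ on the boxes by at least $1$. For a suitable integer $\Lambda\ge8$, the eight functions

$$\Lambda s\cdot\big(J(1-H),\ JH,\ JH,\ 0,\ 1,\ g\big)(\zeta/s),\qquad s>0,\ \zeta\in\mathbb R^3, \tag{5}$$

are built from the coordinates $s,\zeta$ by $+,-,\max$. Replace these operations by $\times,\div,+$, and replace $s,\zeta$ by $x_5/x_4,\dots,x_8/x_4$. Multiply by a common denominator and a power of $x_4$. This gives nonzero homogeneous polynomials $Q_i$ with nonnegative integer coefficients, of one degree $d\ge\max(20,\Lambda)$, with $Q_2=Q_3$.

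For positive $x$, let $s,\zeta$ be the binary logarithms of the four ratios. Since $0\le\log_2(2^u+2^v)-\max(u,v)\le1$, the number $\log_2(Q_i/Q_4)$ differs from the $i$th function in (5) by $O(1)$.

Let the initial stacks have height at most $n$. Take $s_0$ to be a large fixed multiple of $4^n$, and let $\zeta_0/s_0$ be the initial configuration. Put $x=(1,1,1,1,2^{s_0},2^{\zeta_0})$, and let $\ell_0$ be a large fixed multiple of $s_0$.

Inductively, all coordinates of $\xi_i$ and $\widehat Q(\xi_i)$ are at least $2^{-O(\Lambda^is_0)}$. The permitted error therefore changes each coordinate by a factor between $1/2$ and $2$. Hence

$$s_{i+1}=\Lambda s_i+O(1),\qquad \zeta_{i+1}/s_{i+1}=g(\zeta_i/s_i)+O(\Lambda^{-i}/s_0).$$

An exact stack operation preserves the product of the stack's error and $4^{\text{height}}$. The errors thus stay below $\sum_i4^{n+i+1}O(\Lambda^{-i}/s_0)<1/10$, so $\zeta_i/s_i$ stays in the correct box and the induction continues.

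Finally, $|Q(\xi_j)|$ is at least the $d$th power of the least coordinate of $\xi_j$. By (5), the first coordinate of $Q(\xi_j)$, or at halting the equal second and third coordinates, exceeds the others by a factor of at least $2^{\Lambda s_j-O(1)}$. ∎

### 2.2. *Passing the Data On*

The machine is *ready for stage $i$, at level $\rho$, with content $\xi$*, if:

- **(a)** $|U_{i-1}|=\rho$, the bank $U_{i-1}$ points to $\xi$ with error $\rho^{0.1}$, and $|Q(\xi)|\ge\rho^{0.01}$;
- **(b)** $U_i$ and $V_i$ point to $\widehat Q(\xi)$ with error $\rho^{0.05}$ and have norms in $[\rho^{d+1},\rho^{d-1}]$;
- **(c)** $|U_{i+1}|\le\rho^{1/4}$, $|V_{i+1}|\le\varepsilon$, and $|p_{i-1}|\ge2$.

LEMMA 2.3. *Suppose the machine is ready and $\rho$ is sufficiently small. Put $\ell=\log_2(1/\rho)$. There are $\rho'\in[\rho^{2d+3},\rho^d]$ and a unit vector $\xi'$ with $|\xi'-\widehat Q(\xi)|\le\rho^{0.01}$ such that, if $|Q(\xi')|\ge\rho'^{\,0.01}$, the machine is ready for stage $i+1$, at level $\rho'$ and with content $\xi'$, after at most $2d\ell$ rounds. During the stage only the $i$th term of the sum in (3) can be nonzero. While $|p_i|\le1$, we have $|p_{i-1}|\ge2$, and the direction of $p_i$ is within $0.01$ of $\widehat Q(\xi)$.*

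*Proof.* Count rounds $n$ from the start of the stage. Implied constants do not depend on $\rho$.

Let $n^*$ be the first round with $|p_i|>1$. By (N1), $|p_{i-1}|\ge2$ through round $n^*$, and $|V_{i+1}|\le7\varepsilon$ through round $n^*+3$. Also $|p_i|\ge3-\varepsilon$ in rounds $n^*+2$ and $n^*+3$, so $|V_{i-1}|\le\varepsilon$ in round $n^*+3$. We end the stage there. By (N2),

$$r\le\rho^{1/4}(0.6)^n\quad\text{in round }n. \tag{6}$$

*Holding.* We use the following observation repeatedly. Let $\vartheta\le\rho^{0.05}$, and suppose that $Z$ initially points to $\zeta$ with error $O(\vartheta)$. Suppose that for at most $2d\ell$ rounds its multiplier is a constant $a\in\{1/2,2\}$ and

$$Z^+=MZ+f\zeta^{\mathsf T}+O\big(\vartheta(|Z|+|f|)\big),\qquad |f-f_1e|\le f_1/20.$$

Update (4) by $z^+=Mz+f$. Then

$$|z^+-z_1^+e|\le z_1^+/20,\qquad (a-2\varepsilon)z_1\le z_1^+-f_1\le(a+2\varepsilon)z_1. \tag{7}$$

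In each round the ratio $|Z'|/z_1$ is multiplied by at most $1+7\varepsilon$ and increased by $O(\vartheta)$. Since $(1+7\varepsilon)^{2d\ell}\le\rho^{-0.005}$, the matrix $Z$ points to $\zeta$ with error $\vartheta\rho^{-0.01}$ throughout.

*The length of the stage.* Consider rounds up to $\min(n^*,2d\ell)$. By (6) and induction, $|U_{i-1}|\ge\frac12\rho(0.4)^n\ge r^{d-1}$. The observation, with $f=0$, shows that $U_{i-1}$ points to $\xi$ with error $\rho^{0.09}$. By (N3) and (a), its leak into $U_i$ and $V_i$ is $f\widehat Q(\xi)^{\mathsf T}+O(\rho^{0.08}|f|)$, with $|f|=O(\rho^d(0.6)^{dn})$. So $U_i$ points to $\widehat Q(\xi)$ with error $\rho^{0.04}$.

For $V_i$, the term $\varepsilon|V_i|^2$ adds a relative error of order $\varepsilon|V_i|$ per round. Its main part grows by a factor of at least $1.9$ per round, so these errors contribute at most $100\varepsilon$ while $|p_i|\le1$. This proves the assertion about the direction of $p_i$.

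By (7), both $2^n|U_i|$ and $2^{-n}|p_i|$ lie in $[\rho^{d+1.1},\rho^{d-1.1}]$. Hence

$$(d-1.1)\ell\le n^*\le(d+1.1)\ell+1.$$

*The new content.* From round $n_0=\lceil d\ell/2\rceil$ on, (6) gives $r\le\rho^{d/4}$ and $r^{d-1}\le\rho^{2d+3}\le|U_i|$. Thus

$$U_i^+=MU_i+O(\rho^{d/4}|U_i|) \tag{8}$$

until the end of the stage. The final norm $\rho'$ of $U_i$ lies in $[\rho^{2d+3},\rho^d]$.

Multiply the matrices $M$ of the $\lceil\ell\rceil$ rounds starting at $n_0$. The product has norm at least $(0.4)^{\lceil\ell\rceil}$, and its second exterior power has norm at most $\varepsilon^{\lceil\ell\rceil}$. So its second singular value is at most $(3\varepsilon)^\ell$. By (8), in round $n_1=n_0+\lceil\ell\rceil$ the matrix $U_i$ is within relative error $O(\rho^{d/4-0.01})$ of a rank-one matrix $z'\xi'^{\mathsf T}$, with $|\xi'|=1$.

Compare this with the earlier decomposition and (7). After a choice of sign, $|\xi'-\widehat Q(\xi)|=O(\rho^{0.04})$, and $z'$ satisfies the condition in (4). By the holding observation, $U_i$ points to $\xi'$ with error $\rho^{d/4-0.02}\le\rho'^{\,0.1}$ for the rest of the stage. This gives (a).

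*Writing.* Let $Z$ be $U_{i+1}$ or $V_{i+1}$. Its multiplier is zero except in the last two updates, where it lies in $[0,2]$. From round $n_1$ until those updates, (N2) and (N3) give

$$|Z^+|\le3\varepsilon|Z|+O(|U_i|^d).$$

The norm of $U_i$ shrinks by a factor of at most $3$ per round, and $(3\varepsilon)^\ell\le\rho'^{\,d+1}$. So after another $\lceil\ell\rceil$ rounds we have $|Z|=O(|U_i|^d)$. From then on,

$$Z^+=MZ+\mu z_1^de'Q(\xi')^{\mathsf T}+O(\rho'^{\,0.1}|U_i|^d),$$

where $z$ is the main column of $U_i$.

More than $\ell+3$ rounds remain. Summing over them gives $Z=uQ(\xi')^{\mathsf T}+O(\rho'^{\,d+0.1})$ at the end. Up to a relative error of at most $3^{4d}\varepsilon$, the column $u$ is a sum of three nonnegative multiples of $e$, coming from the last three updates. Its norm is of order $\rho'^{\,d}$. Since $|Q(\xi')|\ge\rho'^{\,0.01}$, this gives (b). Finally, (6) and the bound on $n^*$ give $|U_{i-1}|\le\rho'^{\,1/4}$, which completes (c). ∎

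*Proof of Theorem 1.* Let $X_0$ be a rational multiple of the vector $x$ of Lemma 2.2, with norm $\rho_0<2^{-100\ell_0-1}$ small enough for Lemma 2.3 and with $\log(1/\rho_0)=O(\ell_0)$. Put $X_1=p_1=Q(X_0)$ and $p_0=(3,0,\dots,0)$, and set everything else to zero. All states within $\rho_0^{d+2}$ of this one are ready for stage 1 with content $\xi_0$. Take a rational ball of such states.

The levels satisfy $\rho_j^{0.01}\le2^{-d^j\ell_0}$. So Lemmas 2.2 and 2.3 supply each other's hypotheses up to the stage with content $\xi_{t^*}$. In earlier stages the sum in (3) vanishes. In that stage it first becomes nonzero after the growing timer exceeds $1/8$, and it equals $1$ within two more rounds. This sets the latch permanently. The stage lengths are $O((2d+3)^j\ell_0)$. ∎

## 3. BUILDING BLOCKS ABOVE THE CRITICAL VALUE

Fix a rule and $\tau>\tau^*$. We absorb the rate into the loss, so that $\eta=1$.

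We have $P'(1)>0$, and the root of $P+hR$ near $1$ is $1-h/P'(1)+o(h)$. Hence for all small $h>0$ every root of $P+hR$ lies in the open unit disc. In other words, the rule is exponentially stable on the loss $h|w|^2/2$.

### 3.1. *Gain and Duality*

Let $f$ have a Lipschitz gradient, with $\nabla f(0)=0$. A *forced run* satisfies $P(S)y_t=-\nabla f(w_t)-e_t$. The *gain* of $f$ is the least $\Gamma\le\infty$ such that $\|w\|\le\Gamma\|e\|$ for all forced runs from the zero state. Here the norms are $\ell^2$ norms over any initial interval of time.

LEMMA 3.1. *Suppose that some run on $f$ does not tend to $0$, and let $h$ be small. Then the functions $f_\theta=(1-\theta)h|w|^2/2+\theta f$, $0\le\theta\le1$, have arbitrarily large finite gains.*

*Proof.* The gain of $f_0$ is finite. When the gain is finite and $e\in\ell^2$, we have $w\in\ell^2$, and then $y\in\ell^2$ by stability of $P+hR$. Every state can be reached from zero by $k$ forced steps. So $f_1$ has infinite gain.

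If $f_\theta$ has gain $\Gamma$ and $|\nabla f_{\theta'}-\nabla f_\theta|\le|w|/(2\Gamma)$, then treating the difference as forcing shows that $f_{\theta'}$ has gain at most $2\Gamma$. A uniform bound on the finite gains would therefore carry finiteness from $\theta=0$ to $\theta=1$. ∎

This is the homotopy argument of [10]. We combine it with duality for multipliers [5, 15]. The additional point in the next lemma is strict positivity at every lag at once.

Fix $L_1\in(\tau^*,\tau)$. For a finitely supported sequence of vectors $(y_t)_{t\in\mathbb Z}$, put $w=R(S)y$, $g=-P(S)y$, and $u=w-g/L_1$. Define

$$q(j)=\sum_t\langle g_t,u_t-u_{t+j}\rangle,\qquad q(\infty)=\sum_t\langle g_t,u_t\rangle.$$

Note that $q(j)=q(\infty)$ for large $|j|$.

LEMMA 3.2. *In some dimension there is such a sequence with $q(j)>0$ for all $j\ne0$, including $j=\infty$.*

*Proof.* By direct sums and scaling, the functions $q$ form a convex cone of continuous functions on the compact space $(\mathbb Z\setminus\{0\})\cup\{\infty\}$. Suppose it misses the open cone of positive functions. By the Hahn–Banach theorem there are weights $\beta_j\ge0$, with sum $1$, such that $\sum_j\beta_jq(j)\le0$ for all $y$. Put

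$$G=R/P,\qquad K=G+1/L_1,\qquad m(z)=1-\sum_{j\ne\infty}\beta_jz^j.$$

By Parseval's identity, $\sum\beta_jq(j)=-\int|\hat g|^2\operatorname{Re}(mK)$. Concentrating $|\hat y|^2$ near a pair of conjugate points gives

$$\operatorname{Re}(mK)\ge0\qquad(|z|=1,\ z\ne1). \tag{9}$$

On the circle, $\operatorname{Re}m\ge0$. Its zero set $\mathcal Z$ is empty or is a finite group of roots of unity, and $m(\zeta z)=m(z)$ for $\zeta\in\mathcal Z$.

We claim that $\operatorname{Re}K\ge0$ on $\mathcal Z\setminus\{1\}$. Suppose instead that $\operatorname{Re}K(\zeta)<0$ at such a point. Write $m(e^{i\theta})=m_1(\theta)+im_2(\theta)$. Then $m_2$ is odd, and (9) gives

$$m_2(\theta)\operatorname{Im}G(\zeta e^{i\theta})\le-c\,m_1(\theta)<0 \tag{10}$$

for small $\theta\ne0$, with $c>0$. So $\operatorname{Im}G$ changes sign at $\zeta$, and $G(\zeta)$ is real and less than $-1/L_1$. By (9), every point of the circle where $G$ is real and less than $-1/L_1$ lies in $\mathcal Z$. Choose $\zeta$ among these points with $G(\zeta)$ least.

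For $0<h<-1/G(\zeta)$, the polynomial $P+hR$ has no root on the circle. By continuity from small $h$, it has none outside. Thus $G$ omits $(-\infty,G(\zeta))$ on $|z|>1$.

Near $1$ we have $G(e^{i\theta})=-i/(\theta P'(1))+O(1)$, so (9) gives $m_2(\theta)\ge-O(\theta)m_1(\theta)$ for small $\theta>0$. By (10), $|m_2|/m_1$ is bounded away from zero. Hence $m_2(\theta)>0$ for these $\theta$, and $\operatorname{Im}G(\zeta e^{i\theta})$ has the sign of $-\theta$.

Now follow the small arc $z=\zeta\exp(\delta e^{i\varphi})$ from $\varphi=-\pi/2$ to $\pi/2$. The argument of $G(z)-G(\zeta)$ increases along it, since this function is analytic, nonconstant, and zero at $\zeta$. The value starts in the upper half-plane and ends in the lower one. It therefore crosses the negative real axis at a point with $|z|>1$. This contradiction proves the claim.

Choose $L_0\in(\tau^*,L_1)$ and a strongly convex $f$, with smoothness constant less than $L_0$, that has a nonconvergent run. Translate so that $f(0)=0$ is its minimum. Let $q_0$ and $K_0$ be defined with $L_0$ in place of $L_1$. The functions $f_\theta$ of Lemma 3.1 satisfy the standard inequality

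$$f_\theta(w')-f_\theta(w)\ge\langle g,w'-w\rangle+|g'-g|^2/(2L_0),$$

where $g,g'$ are the gradients. Equivalently, the increment of $f_\theta-|g|^2/(2L_0)$ is at least $\langle g,u'-u\rangle$, with $u=w-g/L_0$. Summing shows that $q_0(j)\ge0$ whenever $w\in\ell^2$ and $g_t=\nabla f_\theta(w_t)$. Strong convexity and the strict smoothness bound also give $q_0(\infty)\ge c_0\|w\|^2$, with $c_0>0$ independent of $\theta$.

By (9), $\operatorname{Re}(mK_0)\ge(1/L_0-1/L_1)\operatorname{Re}m$. By the claim, $\operatorname{Re}K_0+c_0|G|^2$ is positive near $\mathcal Z$. So for some small $c_1,c_2>0$,

$$\operatorname{Re}(mK_0)+c_1\big(\operatorname{Re}K_0+c_0|G|^2\big)\ge c_2(1+|G|^2).$$

For every $y\in\ell^2$, Parseval's identity now gives

$$\sum_j\beta_jq_0(j)+c_1\big(q_0(\infty)-c_0\|w\|^2\big)\le-c_2(\|g\|^2+\|w\|^2).$$

The left side is a bounded quadratic form in $(w,g)$, nonnegative when $g=\nabla f_\theta(w)$. For $g=\nabla f_\theta(w)+e$, it is therefore at least $-O(\|e\|(\|w\|+\|g\|+\|e\|))$. Hence $\|w\|=O(\|e\|)$, uniformly in $\theta$. This bounds all the finite gains, contrary to Lemma 3.1. ∎

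The proof shows that (9) is incompatible with $L_1>\tau^*$. For small $L_1$, (9) holds with $m=1-1/z$, so $\tau^*>0$. Also $\tau^*<\infty$, since $P+hR$ has a root outside the disc for large $h$.

### 3.2. *Clocks, Registers, and Flywheels*

Fix a sequence as in Lemma 3.2. Choose a small rational $h>0$ such that $L_1+2h<\tau$ and such that $q$ remains positive when $g$ is replaced by $g-hw$ in the definitions of $u$ and $q$.

To *wrap* a finitely supported sequence with period $N$, extend it periodically and put $Y_t=(y_{t+i})_{i\in\mathbb Z/N}$. This symmetrization is used in [3]. The interpolation in the next proof is as in [13].

LEMMA 3.3 (Clocks). *There are $C$ and $N_0$ such that for every $N\ge N_0$ there is a smooth function $F_N$, supported in $1/C\le|w|\le C$, whose Hessian has spectrum in $[-h/2,L_1+h/2]$. The rule has a run of period $N$ on $h|w|^2/2+F_N$. Its query points are at distance at least $1/C$ from each other and from $0$, and $F_N$ is affine near each of them.*

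*Proof.* Wrap the sequence, with $N$ large. Denote the wrapped query points by $w_t$, the wrapped values of $g-hw$ by $g_t$, and put $u_t=w_t-g_t/L_1$. Then $\langle g_t,u_t\rangle=q(\infty)>0$, and $\langle g_t,u_s\rangle<q(\infty)$ for $s\ne t$. The function

$$\phi(u)=\max\Big(0,\ \max_t\langle g_t,u\rangle-q(\infty)/2\Big)$$

is therefore affine with gradient $g_t$ near $u_t$. Its Lipschitz constant, and the radius of a ball about $0$ on which it vanishes, are independent of $N$.

Its Moreau envelope $\min_u(\phi(u)+L_1|w-u|^2/2)$ is convex and $L_1$-smooth. The envelope has the same Lipschitz bound, vanishes on the same ball, and is affine with gradient $g_t$ near $w_t$. Mollify it at a sufficiently small scale, and cut it off at a large fixed radius $A$. The cutoff changes the Hessian bounds by $O(1/A)$. Finally, the norms and mutual distances of the $w_t$ belong to a finite set of positive numbers independent of $N$. ∎

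Since $F_N$ is affine near the query points, these periodic runs are exponentially stable.

A *register* is a group of weights subject to time-dependent quadratic losses $\frac12\langle w,H_tw\rangle$. Let $\iota$ be the state in which the first coordinate is constantly $1$ and the others are $0$. Let $\pi$ assign to a state the limit of its first coordinate under zero loss. Then $\Pi=\iota\pi$ is a projection.

LEMMA 3.4 (Registers). *In some fixed dimension, for every $s\ge0$, every accuracy, and every sufficiently large $n$, there are $n$ symmetric matrices $H_t$ with spectra in $(0,\tau)$ whose state transition matrix approximates $s\Pi$ to that accuracy.*

*Proof.* We may allow the eigenvalue $0$ and perturb it at the end. Repeating $\operatorname{diag}(0,h,\dots,h)$ gives $\Pi$ in the limit, and also lets us pad any sequence. Repeating $hI$ gives $0$. Repeating $\operatorname{diag}(h',h,\dots,h)$ for $n$ steps, with $nh'=-P'(1)\log s$, gives $s\Pi$ in the limit for $0<s<1$. It remains to find a transition matrix $M$ with $\pi M\iota=2$, since then $\Pi M\Pi=2\Pi$.

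Define the *surplus* of a step as $\langle g,w\rangle-|g|^2/(L_1+2h)$, where $g=-P(S)y$. It is additive over coordinates. If it is nonnegative, the step is realized by $H=gg^{\mathsf T}/\langle g,w\rangle$, or by $H=0$ if $g=0$. This matrix has spectrum in $[0,L_1+2h]$.

Every step of a periodic run $Y_t$ from Lemma 3.3 has positive surplus, by the Hessian bounds. The same holds for $(1+\delta)^tY_t$ when $\delta>0$ is small.

Start the first coordinate at the constant $1$. Give it a small positive curvature for $k$ steps, so that it has positive surplus there. Give it zero curvature afterwards, but set it equal to $2$ from time $n$ on. Let the remaining coordinates be $0$ for $t<k$ and $c(1+\delta)^tY_t$ for $t\ge k$.

For small $c$, the first coordinate makes the total surplus positive in the first $k$ steps. For large $n$, the other coordinates make it positive in steps $n-k,\dots,n-1$. All steps in between have nonnegative surplus. This gives $M$. ∎

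We shall use two standard operations. The *dilation* $F^A(w)=A^2F(w/A)$ scales runs by $A$ and preserves Hessian bounds and gain. Two functions with bounded Hessians that agree to first order at a point can be *patched*, either inside any small ball about the point or outside any large one, with an arbitrarily small loss in their common Hessian bounds. For this, use a cutoff that varies slowly with the logarithm of the distance $r$ to the point. Its first two derivatives are then $O(\delta/r)$ and $O(\delta/r^2)$, for any prescribed $\delta$.

LEMMA 3.5 (Flywheels). *For arbitrarily large $\Gamma$ there are a function $\Phi$, a period $N'\ge N_0$, and smooth compactly supported functions $\psi_t$, $t\in\mathbb Z/N'$, with these properties.*

1. *$\Phi$ vanishes near $0$ and is a sum of smooth compactly supported functions of separate groups of variables. The gain of $h|v|^2/2+\Phi$ is $\Gamma$.*
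2. *With loss $h|v|^2/2+\Phi+\psi_t$ at step $t$, the rule has an $N'$-periodic run whose query points satisfy $|v_t|\ge\Gamma/2$. Near $v_t$ the function $\Phi+\psi_t$ is affine.*
3. *The Hessians of $\Phi$ and $\Phi+\psi_t$ have spectra in $[-3h/4,L_1+3h/4]$. The $\psi_t$ and their gradients are bounded independently of $\Gamma$.*

*Proof.* By Lemma 3.1, some $h|w|^2/2+\theta F_{N_0}$ has an arbitrarily large finite gain $\Gamma$. Take an $\ell^2$ forced run with $\|w\|>\frac34\Gamma\|e\|$. Truncating $y$ at a late time changes $w$ and $e$ arbitrarily little. So there is a finitely supported forced run with $\|w\|\ge\frac12\Gamma\|e\|>0$.

Wrap it with a large period $N'$, using $N'$ copies of the function, and dilate so that the wrapped forcing has $|e_t|=1$. This defines $\Phi$, since direct sums of copies preserve gain.

Patch the affine Taylor approximation of $\Phi$ into a small ball about $v_t$. Then add $\langle e_t,v-v_t\rangle$, cut off at a large fixed distance from $v_t$. Let $\psi_t$ be the total change. ∎

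## 4. LEARNING RULES ARE UNIVERSAL

We can now prove the main theorem.

THEOREM 2. *Let $(P,R)$ be a rule, let $\tau>\tau^*$, and let $\eta>0$ be rational. There is a loss $E$ of the form (1) that is strongly convex and $L$-smooth on $\mathbb R^D$, with $\eta L<\tau$. There is also a recursive encoding of pairs $(M,\alpha)$ as rational balls of states, such that every run from the ball behaves as follows.*

- *If $M$ halts on $\alpha$, then after $2^{O(t^*)}$ steps the run converges geometrically to the minimizer of $E$.*
- *If $M$ does not halt on $\alpha$, the run is bounded and has no limit.*

We first build a smooth function $f$, still with $\eta=1$, and then approximate it by a training set. Call a smooth function *admissible* if the spectra of its Hessians lie in a compact subset of $(0,\tau)$.

*Implementing a Round.* Give each scalar variable of the relay machine a *main* register and a *spare* register. Let $u$ be the vector of all these weights. Let $x$ and $x'$ collect the first weights of the main and spare registers. A round has five parts.

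1. Apply $\Pi$ to the main registers and $0$ to the spare ones.
2. Take one step with loss $h|u|^2/2-\gamma\langle x',T(x)\rangle$.
3. Apply $0$ to the main registers and $(P'(1)/\gamma)\Pi$ to the spare ones.
4. Take one step with loss $h|u|^2/2-\gamma\langle x,x'\rangle$.
5. Apply $(P'(1)/\gamma)\Pi$ to the main registers and $0$ to the spare ones.

Cut off the coupling terms radially outside a large ball. Choose $\gamma>0$ small enough that the two losses are admissible.

A gradient of $-1$ applied to the zero state produces $\pi=1/P'(1)$. So the round reads the values $\pi$ of the main registers, applies $T$, and leaves the results as multiples of $\iota$, with everything else zero. By Lemma 3.4, we can implement parts 1, 3, and 5 so that the round approximates this map arbitrarily well in $C^2$ on a given bounded set. We use the same matrices for every variable. Let $N\ge N_0$ be the length of the round.

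A main and a spare register together have a state space $\mathbb R^\kappa$. Choose a rational basis whose first vector is the main $\iota$ and whose other vectors lie in the kernel of the main $\pi$. These are the coordinates used in Definition 2.1.

*The Stop Signal.* Add one weight $b$ with loss $h'b^2/2$. In part 2, also add the term $-\gamma'b\,\chi(3x_\lambda)$, cut off outside a large ball, where $x_\lambda$ is the latch coordinate of $x$. Once the latch is set, $b$ receives one equal push per round.

The periodic response to these pushes has mean $\gamma'/(Nh')$. Its other Fourier coefficients are $O(\gamma')$ as $h'\to0$. Fix $h'$ so small that the response is positive at every step, and then take $\gamma'$ small. Choose $b_0>0$ such that the response is at least $3b_0$. Thus $b$ stays near zero while the latch is off. A bounded time after the latch is set, $b>2b_0$ at every step.

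Patch each of the $N$ losses to $h(|u|^2+b^2)/2$ outside a ball containing all the trajectories under consideration. They now have the form $h(|u|^2+b^2)/2+D_t(u,b)$, with $D_t$ compactly supported, and they are admissible.

*Assembling the Parts.* Take a flywheel $v$ with gain $\Gamma$ and period $N'$. Take a clock $c$ of period $N$, and a second clock $c'$ of period $N'$, called the *driver*. Let $\omega_t$ and $\omega'_t$ be bump functions of a fixed radius about the query points of the two clocks, with values in $[0,1]$ and equal to $1$ near those points. Within each family the supports are disjoint and avoid a fixed ball about $0$. For $w=(v,c,u,b,c')$, put

$$\begin{aligned} f(w)={}&\frac h2|w|^2+\Phi(v)+\chi\Big(\frac{10|v|}{\Gamma}\Big)\Big[F_N^{A_3}(c)+\sum_t\omega_t\Big(\frac c{A_3}\Big)D_t^{A_2}(u,b)\Big]\\ &+\Big(1-\chi\Big(\frac{|b|}{A_2b_0}\Big)\Big)\Big[F_{N'}^{A_1}(c')+\sum_t\omega'_t\Big(\frac{c'}{A_1}\Big)\psi_t(v)\Big]. \end{aligned}\tag{11}$$

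Choose integers $1\ll A_1\ll A_2\ll A_3$, and then $\Gamma\gg A_3$. This order is possible because the bounds in Lemmas 3.3 and 3.5 do not depend on $N'$ or $\Gamma$. From now on we measure $u$ and $b$ in units of $A_2$.

Call the factors involving $\chi,\omega_t,\omega'_t$ in (11) *gates*. The terms of $\nabla^2f$ in which a gate is differentiated have total norm

$$O(1/A_1+A_1/A_2+A_2/A_3+A_3/\Gamma).$$

The remaining terms are block diagonal in $v$, $c$, $(u,b)$, and $c'$. Each block is a convex combination of Hessians with spectra in a fixed compact subset of $(0,\tau)$. Hence $f$ is admissible.

Let $\mathcal G$ be the finite group that permutes the eight coordinates, with signs, independently in each of the six banks and timers. It acts on the corresponding main and spare registers. Since $T$ commutes with this action, $f$ is $\mathcal G$-invariant.

*The Training Set.* An *error sum* is a positive rational combination of functions $(\sigma(\langle a,w\rangle+\theta)\pm1)^2$ with rational $a,\theta$. The next lemma follows the Radon transform method of [1, 4].

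LEMMA 4.1. *Let $g$ be a smooth compactly supported function of some of the weights. Its derivatives of orders $1$, $2$, and $3$ can be approximated simultaneously by those of an error sum, uniformly on the whole space.*

*Proof.* First consider a function of one variable whose first three derivatives vanish at infinity. Approximate its derivative in $C^2$ by a difference of two nonnegative smooth compactly supported functions. The derivative of $(\sigma+1)^2/4$ is a probability density, and that of $(\sigma-1)^2/4$ is the negative of one. Convolve with narrow rescalings of these densities and take Riemann sums with rational nodes and coefficients. This gives the required approximation.

In two or more variables, Fourier inversion in polar coordinates gives $g(w)=\int g_a(\langle a,w\rangle)\,da$ over the unit sphere. Here $g_a$ and its first three derivatives vanish at infinity and depend continuously on $a$ in the uniform norm. Partition the sphere into small cells with rational nodes. The resulting sums converge in $C^3$ on bounded sets.

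For large $|w|$, the integrand and its derivatives are uniformly small outside a thin band about $w^\perp$. The cells meeting that band have small total measure. So both the integral and the sum are small there, and the convergence is uniform. Apply the one-variable case to each summand. ∎

By (11), $f-h|w|^2/2$ is a finite sum of functions covered by Lemma 4.1. Approximate it by an error sum, and average that sum over $\mathcal G$.

It remains to insert the program. Write each $Q_i(x)$ as a rational linear combination of powers $\langle a,x\rangle^d$, with $a$ rational. We have

$$\sum_{j=0}^d(-1)^{d-j}\binom dj\sigma(s+jt)=t^d\,\varrho(s,t), \tag{12}$$

where $\varrho$ is smooth and $\varrho(s,0)=\sigma^{(d)}(s)$.

For a bank or timer, let $x'\in\mathbb R^8$ now denote its first spare weights, and let $x\in\mathbb R^8$ denote the first main weights of the preceding bank. Substitute $t=\langle a,x\rangle$ and $s=x'_i+\langle a',c\rangle+\theta$ in (12), and take linear combinations. We obtain a signed rational combination $\mathcal N$ of sigmoids with

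$$-\nabla_{x'}\mathcal N=\varphi(c)Q(x)+O(|x'||x|^d+|x|^{d+1}),\qquad \nabla_x\mathcal N=O(|x|^{d-1}). \tag{13}$$

Here $\varphi$ can be any rational combination of functions $\sigma^{(d+1)}(\langle a',c\rangle+\theta)$ with rational parameters. For a continuous nonpolynomial activation, such combinations are dense in the continuous functions on a compact set [7]. Choose $\varphi$ very close to $\gamma$ at the clock point for part 2 of the round, and very close to $0$ at the other clock points. Let $\mathcal N$ denote the sum of the six resulting functions.

If $\mathcal N=\sum n_i\sigma_i$, then $\frac12\sum|n_i|(\sigma_i+\operatorname{sign}n_i)^2$ is an error sum equal to $\mathcal N+\frac12\sum|n_i|(\sigma_i^2+1)$. The second term is itself an error sum. Add its images under the nonidentity elements of $\mathcal G$. The result is an error sum equal to $\mathcal N$ plus an invariant function. Multiply it by a small rational $\mu>0$ and add it to our approximation. Altogether,

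$$\widetilde E=\frac h2|w|^2+(\text{an error sum})=f+\Delta+\mu\mathcal N. \tag{14}$$

The function $\Delta$ is $\mathcal G$-invariant. The derivatives of orders $1$ to $3$ of $\Delta$ and $\mu\mathcal N$ are bounded everywhere by a number $\delta$, which we may choose as small as we wish after $f$ and $\varphi$ are fixed. In particular, $\widetilde E$ is admissible.

Dilate $\widetilde E$ by a small rational factor so that the coefficients of its error sum total at most $\eta$. Repeating examples, and padding with examples of zero input, then expresses it as $\eta E$ plus a constant, with $E$ as in (1). Dilation only rescales runs, so it suffices to analyze $\widetilde E$.

### *Proof of Correctness*

Start $v,c,c'$ within $\delta$ of their periodic runs, and $b$ within $\delta$ of zero. Start the registers in the ball given by Theorem 1, with the constants supplied by the next lemma. Only finitely many fixed rational constants are needed, so this gives a recursive encoding by rational balls. The runs are uniformly bounded, because $\nabla\widetilde E-hw$ is bounded and $P+hR$ is stable.

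While the latch is off, all gates are locally constant along the run. The deviations of $v,c,c',b$ then satisfy stable linear recurrences with forcing $O(\delta)$, and they remain $O(\delta)$.

LEMMA 4.2. *As long as $|v|>\Gamma/5$, the clock $c$ stays within $O(\delta)$ of its periodic run, and the registers perform a noisy run of the relay machine.*

*Proof.* The first assertion follows from the stable recurrence for $c$. Regard the other weights as given sequences. Let $\Psi_t$ map the register state at step $t$ of a round to the state at its end, with $\mu\mathcal N$ omitted. These maps commute with $\mathcal G$.

Let $Z$ be one of the six matrices. The $Z$-component of $\Psi_t$ vanishes at $Z=0$, so its derivatives in the other variables are $O(|Z|)$. Its derivative in $Z$ at $Z=0$ commutes with all signed permutations of the columns. It is therefore left multiplication by a $\kappa\times\kappa$ matrix.

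The map $\Psi_0$ is as close as we wish in $C^2$ to the ideal round. This gives (N1). In the range of (N2), the ideal $Z$-component is linear in $Z$. So the $Z$-component of $\Psi_0$ is $MZ$, with $M$ as required, up to an error of at most $\varepsilon|Z|^2$.

Now restore $\mu\mathcal N$. Let $U$ be the preceding bank, and let $Z_t,U_t,x_t$ denote the quantities at step $t$. By (13) and induction over the $N$ steps, all banks remain $O(r)$, and $|Z_t|=O(|Z|+\max_s|U_s|^d)$. The extra push at step $t$ is $O(r^{d-1})$ in total. Its $Z$-component is a fixed column times $\mu\varphi(c_t)Q(x_t)^{\mathsf T}$, up to $O(r|Z_t|+|U_t|^{d+1})$. Inserting these pushes one at a time, and using the derivatives of the $\Psi_t$, changes $Z^+$ by

$$\mu\sum_t\varphi(c_t)\,m_tQ(x_t)^{\mathsf T}+O\big(r|Z|+r\max_t|U_t|^d\big),$$

where the $m_t$ are columns. This proves (N2).

The same argument over part of a round gives $x_t^{\mathsf T}=l_tU+O(r|U|+r^d)$ for some rows $l_t$. Under the hypotheses of (N3), we have $|U_t|=O(|U|)$ and

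$$Q(x_t)=(l_tz)^dQ(\xi)+O\big((\vartheta+r)|U|^d\big).$$

The $m_t$ and $l_t$ have bounds independent of $\varphi$ and $\delta$. At part 2 of the round, $l_t$ is as close as we wish to $e^{\mathsf T}$, and $\gamma m_t$ to $e$. By the choice of $\varphi$, the column $\sum_t\varphi(c_t)(l_tz)^dm_t$ is within $\varepsilon z_1^d$ of $z_1^de$. This is (N3). ∎

If $M$ does not halt, Theorem 1 and Lemma 4.2 show by induction that the latch stays off. The clock oscillates forever, and the run has no limit.

Suppose that $M$ halts. The latch is then set within $2^{O(t^*)}$ steps. We show that the parts stop in turn.

*The driver stops.* Suppose for the moment that $|v|>\Gamma/5$ continues to hold. In the units of $b$, the last term of (11) exerts a force $O(A_1^2/A_2^2)$ on $b$, which is negligible. So within a bounded number of steps after its first push, $b$ exceeds $2b_0$ and remains there. The last term of (11) then vanishes, and $c'$ obeys the stable linear recurrence up to $O(\delta)$.

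The state of $c'$ has norm $O(A_1)$, and the second bracket of (11) vanishes for $|c'|$ below a fixed multiple of $A_1$. After a bounded number of further steps, the state of $c'$ is so small that $c'$ never leaves that region, whatever $b$ does later.

The number of steps just used is independent of $\Gamma$. During them, $v$ departs from its periodic run by an amount bounded independently of $\Gamma$, since the $\nabla\psi_t$ are bounded and $\nabla\Phi$ is $\tau$-Lipschitz. For large $\Gamma$, this justifies the assumption $|v|>\Gamma/5$.

*The flywheel stops.* Now $v$ performs a forced run on $h|v|^2/2+\Phi$. The forcing comes from the approximation error and from the derivative of the first gate. That derivative is $O(1/\Gamma)$ and is supported where $|v|\ge\Gamma/10$. Hence

$$|e_t|\le O(A_3^2/\Gamma^2)|v_t|+O(\delta)\le|v_t|/(2\Gamma)+O(\delta).$$

The current state can be reached from zero with bounded forcing. Since the gain is $\Gamma$, the $\ell^2$ norm of $v$ over the next $n$ steps is $O(1+\delta\sqrt n)$, with constants now depending on $\Gamma$. By stability of $P+hR$, the same bound holds for its states. For small $\delta$, the state therefore enters any prescribed neighborhood of zero within a bounded time. Both $\Phi$ and the first gate vanish near zero, so it stays near zero from then on.

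*Everything stops.* Both gated terms of (11) now vanish along the run. All weights obey the stable linear recurrence with forcing $O(\delta)$, and after a bounded time they remain $O(\delta)$. Near the origin $f=h|w|^2/2$. So the minimizer of $\widetilde E$ is $O(\delta)$, and its Hessian there is $hI+O(\delta)$. The run converges geometrically to the minimizer. This proves Theorem 2. ∎

## 5. DISCUSSION

The proof uses nothing about the way in which a rule first fails. It therefore applies even when $\tau^*$ is not known explicitly.

COROLLARY 5.1. *Fix a rule and a number $\tau$. Consider the problem of deciding whether a run converges, given a loss (1), a rational rate, and a rational initial state, under the promise that the loss is strongly convex and $\eta L\le\tau$. If $\tau<\tau^*$, the answer is always yes. If $\tau>\tau^*$, the problem is undecidable, even for one fixed loss and rate.*

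For gradient descent the threshold is the classical value $\tau^*=2$. The heavy ball method with $\beta=4/9$ converges on every strongly convex quadratic when $\eta L<26/9$. The example of [8] is a nonconvergent run of this method on a strongly convex function with $L=25$ and $\eta=1/9$. Thus $\tau^*\le25/9$, and the method becomes universal before any quadratic reveals an instability.

Random initialization does not remove the difficulty.

COROLLARY 5.2. *For the loss of Theorem 2, the probability of convergence from a standard Gaussian initial state is not a computable real number.*

*Proof.* The set $\mathcal B$ of convergent states is the union of the preimages of one small rational ball under the iterates of a computable map. It is therefore effectively open. For any rational ball, the measures of the parts of $\mathcal B$ inside and outside the ball can both be approximated from below. If their sum were computable, each would be computable. For an encoding ball, the first is the full measure of the ball or zero, according to whether the machine halts. ∎

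Several questions remain. We have not treated the boundary case $\tau=\tau^*$, adaptive rates, or stochastic gradients. We do not control the condition number, so the theorem says nothing about losses with a prescribed lower bound on curvature. Finally, our simulation is exponentially slow, as is that of [6], and we do not know whether polynomial slowdown is possible all the way down to the critical value.
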